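\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=.72]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\X}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Affine Geometric Heat Flow and Global Motion Planning\\ with Drift on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The affine geometric heat flow of Liu, Fan and Belabbas plans a motion by deforming an initial curve so as to decrease a penalized action. Their guarantee applies to a set of initial curves that is defined in terms of a solution. We prove a global guarantee for right-invariant systems with drift on compact Lie groups, after replacing the single penalty $\lambda$ by explicit powers of $\lambda$, one for each level of Lie brackets. Take any controllable system on a compact connected semisimple group, possibly with one input, and any horizon $T\ge\lambda$. For almost every target, and a generic initial curve whose speed relative to the drift is $O(1/T)$, the flow yields an endpoint error $O(\lambda^{-\delta})$ with an explicit $\delta>0$. The controls are uniformly small when $T\gg\lambda$. If the control directions are bracket generating, any horizon is allowed. Adding steps along directions of negative curvature removes both genericity conditions and gives a polynomial bound on the flow time. With a single penalty the guarantee fails on $SU(3)$. The main tool is an integral form of the Goh condition whose constants do not depend on the length of the curve.
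\end{abstract}

\section{Introduction}

Let $M$ be a compact connected Lie group with Lie algebra $\fg$, and consider the system
\begin{equation}\label{sys}
\dot x=(F_d+u)\,x,\qquad u(t)\in V_0,
\end{equation}
where $F_d\in\fg$ is the drift and $V_0\subset\fg$ is the subspace of control directions. Given $x_i,x_f\in M$ and $T>0$, we seek a control that takes $x_i$ close to $x_f$ at time $T$. Attitude control, steering on a sphere and the synthesis of quantum gates are problems of this form.

Belabbas and Liu \cite{BL} proposed to plan motions with a heat flow on curves, in a metric that penalizes the inadmissible directions by a large factor $\lambda$. Liu, Fan and Belabbas \cite{LFB} extended this to systems with drift through the \emph{affine geometric heat flow} (AGHF). They proved an endpoint error $O(\lambda^{-1/2})$ for the initial curves that are attracted to a sublevel set of the action determined by a feasible trajectory, and they observed that arbitrary initial curves often work as well. The method has since been applied to legged and high-dimensional robots \cite{FLB,Adu} and combined with multipliers \cite{KP}. Convergence of the driftless flow to a geodesic is studied in \cite{GL}. These works leave open whether the flow finds an almost admissible curve when no solution is known in advance.

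For related methods, global results are known mainly in the absence of drift. The continuation method is well posed under a strong bracket generating condition \cite{Sus,Chi}. Gradient descent from a Brownian control converges for nilpotent systems of step two, and for other bracket generating systems if it remains bounded \cite{GS}. For quantum systems with drift, the usual fidelity can have suboptimal critical points that pass the second-order test \cite{PT,FS}. Systems \eqref{sys} can be steered by other means, such as Lie-algebraic constructions \cite{DA} or Lyapunov tracking of a suitable reference trajectory \cite{PR}. Our question is whether descent of one fixed action suffices.

Three difficulties are singled out in \cite{LFB}: nonholonomy, drift and constraints. For systems \eqref{sys} we treat the first two in every controllable case on a semisimple group, together with bounds on the inputs. We keep the flow, and we keep the metric invariant and independent of time. We change only its eigenvalues, from $1,\lambda$ to a graded list such as $1,\lambda^{2/3},\lambda$. In an explicit sublevel set, which contains a slow version of any prescribed path, every stable steady state is then almost admissible. For almost every target, a generic initial curve in this set converges to such a steady state (Theorem~\ref{thm:main}). With occasional second-order steps, every target and every smooth initial curve in the set are handled in polynomial flow time (Theorem~\ref{thm:time}). The single penalty does not have this property (Proposition~\ref{prop:trap}).

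The results have restrictions. When the drift is needed for controllability, we require $T\ge\lambda$, so the horizon grows polynomially with the accuracy. We do not treat obstacles or noncompact groups, and we do not claim that the controls are optimal.

Several ingredients have precedents. Penalty metrics on unitary groups, and the estimate \eqref{error} below, are used in \cite{NDGD}, and graded penalties in \cite{BFLS}; the emphasis there is on shortest curves. Lemma~\ref{lem:riccati} is a quantitative version of Goh's condition \cite{Goh}. Its proof combines Hopf's idea of integrating a Riccati equation \cite{Hopf} with the monotonicity of Jacobi curves \cite{Agr}. The closest result we know is that every nonconstant geodesic of an invariant metric on a compact semisimple group eventually has a conjugate point \cite{LLP}. The halving of exponents in our weights resembles that in Kohn's proof of H\"ormander's theorem \cite{Kohn}.

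\section{Preliminaries}

\noindent{\bf Notation.} We regard $M$ as a group of unitary matrices and put $n=\dim\fg$. We fix an $\Ad$-invariant inner product on $\fg$, scaled so that $|[X,Y]|\le|X||Y|$, and write $\dist$ for the associated bi-invariant distance. Each $\Ad_y$ is orthogonal, and its distance to the identity in operator norm is at most $\dist(y,I)$. A dot denotes $\partial/\partial t$.

\medskip
\noindent{\bf Trajectory planning problem.} Define $V_1$ in one of two ways:
\[
\text{(A1)}\quad V_1:=V_0,\qquad\qquad
\text{(A2)}\quad V_1:=\operatorname{span}\{\ad_{F_d}^kX: X\in V_0,\ k\ge0\}.
\]
For $j\ge1$ put $V_{j+1}:=V_j+[V_j,V_j]$. Let $\Pi_j$ be the orthogonal projection onto $V_j$.

\begin{description}
\item[Assumption A] With the chosen definition of $V_1$, we have $V_r=\fg$ for some $r\ge2$.
\end{description}

In case (A1) this says that the control directions are bracket generating. In case (A2), $\bigcup_jV_j$ is an ideal of codimension at most one in the Lie algebra generated by $F_d$ and $V_0$. System \eqref{sys} is controllable if and only if that Lie algebra is $\fg$ \cite{JS}, and a semisimple Lie algebra has no ideal of codimension one. Hence \emph{for semisimple $M$, Assumption A in case (A2) is equivalent to controllability}.

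We measure the conditioning of the system by a number $\gamma\ge1$ with two properties. First, for $h\in\fg$ and $1\le j<r$,
\begin{equation}\label{gamma1}
|\Pi_{j+1}h|\le\gamma\Big(|\Pi_jh|+\max\big\{\ip{h}{[X,Y]}:X,Y\in V_j,\ |X|,|Y|\le1\big\}\Big).
\end{equation}
Second, in case (A2), every $Y\in V_1$ can be written as
\begin{equation}\label{gamma2}
Y=\int_0^1\Ad_{\exp(-\sigma F_d)}\beta(\sigma)\,d\sigma,\qquad \beta(\sigma)\in V_0,\quad\|\beta\|_{L^2}\le\gamma|Y|.
\end{equation}
Such a $\gamma$ exists. Indeed, the right side of \eqref{gamma1} is a seminorm with kernel $V_{j+1}^\perp$, and \eqref{gamma2} is Kalman's criterion.

Let $\X$ be the Hilbert manifold of curves $x:[0,T]\to M$ of Sobolev class $H^{7/4}$ with $x(0)=x_i$ and $x(T)=x_f$. Convergence in $\X$ implies convergence in $C^1$. For $x\in\X$ put
\[
\bar u:=\dot xx^{-1}-F_d,\qquad u:=\Pi_0\bar u,\qquad u_c:=\bar u-u .
\]
We call $u$ the {\bf extracted control}. The curve is {\bf admissible} if $u_c=0$. The {\bf integrated path} $\tilde x$ is the solution of \eqref{sys} with control $u$ and $\tilde x(0)=x_i$. The curve $\tilde x^{-1}x$ starts at $I$ and has speed $|u_c|$, so
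\begin{equation}\label{error}
\dist(\tilde x(T),x_f)\le\int_0^T|u_c|\,dt .
\end{equation}

\section{A graded flow for motion planning}

A symmetric positive definite operator $D$ on $\fg$ defines a right-invariant metric on $M$ and the {\bf action}
\[
\cA(x):=\frac12\int_0^T\ip{D\bar u}{\bar u}\,dt .
\]
Along a curve $x$, put $G(t):=\Ad_{x}^{-1}D\Ad_{x}$ and $\mu(t):=\Ad_x^{-1}D\bar u$. Let $\xi\in H_0^1([0,T];\fg)$. Replacing $x$ by $xe^{\theta\xi}$ adds $\Ad_xb_\theta$ to $\bar u$, where
\[
b_\theta:=\int_0^\theta e^{\sigma\ad_\xi}\dot\xi\,d\sigma=\theta\dot\xi+\frac{\theta^2}2[\xi,\dot\xi]+O(\theta^3).
\]
Therefore
\begin{equation}\label{expand}
\cA(xe^{\theta\xi})=\cA(x)+\int_0^T\ip{\mu}{b_\theta}\,dt+\frac12\int_0^T\ip{Gb_\theta}{b_\theta}\,dt .
\end{equation}
The first variation is $\int\ip\mu{\dot\xi}\,dt$, and the second variation is
\[
Q_x(\xi):=\|\xi\|_x^2+\int_0^T\ip{\mu}{[\xi,\dot\xi]}\,dt,\qquad\text{where }\ \|\xi\|_x^2:=\int_0^T\ip{G\dot\xi}{\dot\xi}\,dt .
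\]

The {\bf AGHF} is the negative gradient flow of $\cA$ for the $L^2$ inner product defined by the metric \cite[proof of Lemma 1]{LFB}. Here it reads
\begin{equation}\label{aghf}
\frac{\partial x}{\partial s}=x\,G^{-1}\dot\mu=\Big(\dot{\bar u}-D^{-1}[F_d+\bar u,D\bar u]\Big)x,
\end{equation}
with $x(0,s)=x_i$ and $x(T,s)=x_f$. Along its solutions,
\begin{equation}\label{dissip}
\frac{d\cA}{ds}=-\int_0^T\ip{G^{-1}\dot\mu}{\dot\mu}\,dt .
\end{equation}
A curve is a {\bf steady state} if and only if $\mu$ is constant. We call a steady state {\bf stable} if $Q_x\ge0$.

\medskip
\noindent{\bf The method.} The steps follow those of \cite{LFB}. The change is in the choice of $D$.
\begin{description}
\item[Step 1:] Compute $V_0\subset V_1\subset\dots\subset V_r=\fg$.
\item[Step 2:] Choose $\lambda\ge1$ and set
\begin{equation}\label{metric}
D:=\Pi_0+w_2(\Pi_2-\Pi_0)+\sum_{j=3}^rw_j(\Pi_j-\Pi_{j-1}),\qquad
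w_j:=\lambda^{(1-2^{1-j})/(1-2^{1-r})}.
\end{equation}
\item[Step 3:] Choose $R\ge1$ and solve \eqref{aghf} from an initial curve in
\[
\Omega_R:=\{v\in\X:\cA(v)<\lambda R^2/(2T)\}.
\]
\item[Step 4:] Return the control extracted from $x(\cdot,s_{\max})$ for a large $s_{\max}$.
\end{description}

The weights satisfy $1=w_1\le w_2\le\dots\le w_r=\lambda$ and
\begin{equation}\label{weights}
w_{j+1}=\lambda^{\delta}\sqrt{\lambda w_j},\qquad\delta:=\frac1{2^r-2}.
\end{equation}
For $r=2$, \eqref{metric} is the metric of \cite{LFB} with an orthonormal frame, and $\delta=1/2$.

No solution is needed to find curves in $\Omega_R$. Take any smooth path $c:[0,1]\to M$ from $x_i$ to $e^{-TF_d}x_f$, and set
\begin{equation}\label{sketch}
v(t):=e^{tF_d}c(t/T).
\end{equation}
For this curve $|\bar u|=|c'|/T$, so $v\in\Omega_R$ as soon as $\int_0^1|c'|^2<R^2$. In particular, $\Omega_R$ is nonempty for all $x_i,x_f,\lambda,T$ if $R>\operatorname{diam}M$. For fixed $T$, every curve in $\X$ lies in $\Omega_R$ for some $R$ independent of $\lambda$.

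\subsection{On the limits of the flow}

The first lemma uses standard tools, and holds for every positive definite $D$.

\begin{lemma}\label{lem:flow}
Fix $D$, $T$ and $x_i$.
\begin{enumerate}
\item For every $x_f$ and every initial curve in $\X$, the solution of \eqref{aghf} exists for all $s\ge0$. For $s>0$ it is of class $H^2$ and satisfies \eqref{dissip}. A steady state with $Q_x$ positive definite attracts a neighborhood of itself.
\item For almost every $x_f$, every solution converges in $\X$ to a steady state, and the initial curves whose limit is stable form an open dense subset of $\X$.
\end{enumerate}
\end{lemma}

We use two known results. Let $E:=H^{7/4}\cap H^1_0$, which is the domain of the power $7/8$ of the Dirichlet Laplacian on $L^2([0,T];\R^n)$.

\begin{itemize}
\item[(H)] \cite[Chapters 3 and 5]{Henry} Let $f$ be a smooth map from an open subset of $E$ to $L^2$. Then $\partial_sy=\ddot y+f(y)$ defines a local semiflow that is $C^1$ in the initial value. For $s>0$, solutions lie in $H^2$ and are differentiable in $H^1$. An equilibrium whose linearization has negative spectrum is asymptotically stable. If the spectrum is real, avoids $0$ and contains $k\ge1$ positive eigenvalues counted with multiplicity, the points whose orbits stay near the equilibrium lie in a $C^1$ submanifold of codimension $k$.
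\item[(BT)] \cite{BT} Let $z\in L^2(0,S;H^2\cap H_0^1)\cap H^1(0,S;L^2)$ satisfy $\|\partial_sz-\ddot z\|_{L^2}\le\kappa(s)\|z\|_{H^1}$ with $\kappa\in L^2(0,S)$. If $z(S)=0$, then $z\equiv0$.
\end{itemize}

\begin{proof}
Near any curve in $\X$ we can write $x=x_0e^{y}$ with $x_0\in\X$ smooth and $y\in E$ uniformly small. In this chart \eqref{aghf} becomes $\partial_sy=\ddot y+f(t,y,\dot y)$, with $f$ smooth and of degree at most two in $\dot y$. Since $E\subset C^1$, (H) applies.

As an equation for matrices, \eqref{aghf} has the form $\partial_sx=\ddot x+g(x,\dot x)$ with $|g|\le C(1+|\dot x|^2)$. By \eqref{dissip} the solution is bounded in $H^1$. The embedding $H^{1/4}\subset L^4$ and interpolation give
\[
\|g\|_{L^2}\le C\big(1+\|x\|_{H^{5/4}}^2\big)\le C'\big(1+\|x\|_{H^{7/4}}^{2/3}\big).
\]
Subtract the affine function with the same boundary values and apply variation of constants. For $0<\alpha<1$, the Dirichlet heat semigroup has norm at most $Cs^{-\alpha}e^{-cs}$ from $L^2$ to $H^{2\alpha}$. With $\alpha=7/8$, we find that the running supremum $m$ of $\|x\|_{H^{7/4}}$ satisfies $m\le C(1+m^{2/3})$, so it is bounded. With $\alpha=15/16$, we find that $x$ is bounded in $H^{15/8}$ away from $s=0$. The orbit is therefore precompact in $\X$ and exists for all $s$. By \eqref{dissip}, its $\omega$-limit set is a connected set of steady states.

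Under $x\mapsto xe^{\theta\xi}$, the derivative of $\mu$ at $\theta=0$ is $G\dot\xi+[\mu,\xi]$. The linearization of \eqref{aghf} at a steady state is thus
\[
\xi\longmapsto G^{-1}\frac{d}{dt}\big(G\dot\xi+[\mu,\xi]\big).
\]
This operator is self-adjoint for $\int\ip{G\,\cdot}{\cdot}\,dt$, has compact resolvent, and has quadratic form $-Q_x$. With (H), this proves part 1.

Steady states starting at $x_i$ solve $\dot x=(F_d+D^{-1}\Ad_x\mu)x$ with a constant $\mu\in\fg$. By Sard's theorem, almost every $x_f$ is a regular value of the map $\mathcal E:\mu\mapsto x(T)$. Fix such an $x_f$. Then $\mathcal E^{-1}(x_f)$ is discrete, so there are countably many steady states and every orbit converges to one of them. If $\xi$ is in the kernel of the linearization, then $G\dot\xi+[\mu,\xi]$ is a constant $\mu'$, and $\xi(T)=0$ says that $d\mathcal E(\mu')=0$. Hence $\mu'=0$ and $\xi=0$. So every stable steady state has $Q_x$ positive definite, and its basin is open.

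Let $\Phi_s$ denote the flow. By (H), the basin of any other steady state is contained in $\bigcup_{k\in\mathbb N}\Phi_k^{-1}(\Sigma)$, where $\Sigma$ is a $C^1$ submanifold of finite positive codimension. We claim that $d\Phi_k$ has dense range at every point. Then $\Phi_k$ is transverse to $\Sigma$, each $\Phi_k^{-1}(\Sigma)$ is nowhere dense, and Baire's theorem proves part 2.

It suffices to prove the claim over an interval $[0,S]$ spent in one chart. The linearized equation is $\partial_s\eta=\ddot\eta+a\dot\eta+b\eta$, with $a,b$ bounded and $\|\dot a\|_{L^2}\le C(1+\|y\|_{H^2})$. The last quantity is square integrable in $s$, because $f$ is bounded and $y(\cdot,0)\in H_0^1$. Let $U(S,s)$ be the solution operator, which maps $L^2$ to $E$ for $s<S$. Suppose that $\psi\in E^*$ annihilates $U(S,0)E$. Then $z(s):=U(S,s)^*\psi$ solves
\[
-\partial_sz=\ddot z-\partial_t(a^\top z)+b^\top z\quad\text{on }[0,S),\qquad z(0)=0.
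\]
By (BT) with $s$ reversed, $z(s)=0$ for all $s<S$. Letting $s\to S$ gives $\psi=0$.
\end{proof}

\subsection{On curves without conjugate points}

It remains to understand the stable steady states. In $\Omega_R$ we know only that $\int|u|\,dt=O(\lambda^{1/2})$, so we need a consequence of stability that does not deteriorate on long curves. The next lemma provides it.

\begin{lemma}\label{lem:riccati}
Let $G(t)$, $t\in[0,T]$, be continuous, symmetric and positive definite $n\times n$ matrices. Let $J$ be a constant skew-symmetric matrix, and let $P>0$ satisfy $\|J\|\le P$. Suppose that
\begin{equation}\label{positive}
\int_0^T\ip{G\dot\xi+2J\xi}{\dot\xi}\,dt>0\qquad\text{for all nonzero }\xi\in H_0^1([0,T];\R^n).
\end{equation}
Then there are complex matrices $N(t)$, of class $C^1$ on $(0,T]$, such that
\begin{gather}
\|N\|\le2,\qquad\int_0^T\tr(NG^{-1}N^*)\,dt\le\frac{\pi n}P,\qquad\int_0^T\|\dot N\|\,dt\le2\pi n,\label{N1}\\
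|\ip{JX}Y|\le P\big(|N(t)X|\,|Y|+|X|\,|N(t)Y|\big)\qquad\text{for all }X,Y\in\R^n,\ t\in(0,T].\label{N2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Xi(t)$ be the matrix solution of $G\dot\Xi+2J\Xi=I$ with $\Xi(0)=0$. Suppose that $\Xi(t_0)c=0$ with $t_0>0$ and $c\ne0$. Put $\xi=\Xi c$ on $[0,t_0]$ and $\xi=0$ afterwards. Then $\xi\ne0$, and the integral in \eqref{positive} equals $\int_0^{t_0}\ip c{\dot\xi}\,dt=0$, a contradiction. So $\Xi$ is invertible on $(0,T]$.

The derivative of $\Xi^\top-\Xi-2\Xi^\top J\Xi$ is
\[
\dot\Xi^\top(I-2J\Xi)-(I-2J\Xi)^\top\dot\Xi=\dot\Xi^\top G\dot\Xi-\dot\Xi^\top G\dot\Xi=0,
\]
so this matrix vanishes identically. It follows that $S:=\Xi^{-1}-J$ is symmetric. It satisfies the Riccati equation
\[
\dot S=-\Xi^{-1}G^{-1}(\Xi^{-1}-2J)=-(S+J)G^{-1}(S+J)^\top .
\]
Define
\[
K:=(S+iP)^{-1},\qquad N:=K(S+J)=I+K(J-iP).
\]
Since $\|KS\|\le1$ and $\|K\|\le1/P$, we have $\|N\|\le2$. Since $K^*K=(S^2+P^2)^{-1}$,
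\[
\frac d{dt}\tr\arctan(S/P)=P\tr(K^*K\dot S)=-P\tr(NG^{-1}N^*).
\]
The function $\tr\arctan(S/P)$ takes values in an interval of length $\pi n$, which gives the second bound in \eqref{N1}. Using $K^\top=K$, we also have
\[
\dot N=-K\dot SK(J-iP)=NG^{-1}N^\top(J-iP).
\]
Hence $\|\dot N\|\le2P\|NG^{-1/2}\|^2\le2P\tr(NG^{-1}N^*)$, which gives the third bound. Finally $N^\top=I-(J+iP)K$, and so
\[
(J+iP)N+N^\top(J-iP)=2J .
\]
Since $\|J\pm iP\|\le2P$, this implies \eqref{N2}.
\end{proof}

By \eqref{N1}, when $P$ is large, $N$ is small on average in the directions where $G$ is small. By \eqref{N2}, the form $J$ is then small on pairs of such directions, and this will control their Lie brackets. To control brackets with the drift, we use the bounded variation of $N$.

\begin{lemma}\label{lem:drift}
In case (A2), let $T\ge1$ and $x\in\X$. Let $L(t)$, $t\in(0,T]$, be a bounded $C^1$ family of linear maps from $\fg$ to a Euclidean space. Let $\rho_j(t)$ be the operator norm of $L(t)\Ad_{x(t)}^{-1}$ restricted to $V_j$. Then
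\[
\int_0^T\rho_1\le\gamma\bigg[\Big(T\int_0^T\rho_0^2\Big)^{1/2}+\int_0^T\|\dot L\|+\|L\|_\infty\Big(1+\int_0^T|\bar u|\Big)\bigg].
\]
\end{lemma}

\begin{proof}
Let $0<t\le T-1$. The curve $\sigma\mapsto e^{-\sigma F_d}x(t+\sigma)x(t)^{-1}$ starts at $I$ and has speed $|\bar u(t+\sigma)|$. For $\sigma\in[0,1]$ it follows that
\[
\Big\|L(t+\sigma)\Ad_{x(t+\sigma)}^{-1}-L(t)\Ad_{x(t)}^{-1}\Ad_{\exp(-\sigma F_d)}\Big\|\le\int_t^{t+1}\big(\|\dot L\|+\|L\|_\infty|\bar u|\big).
\]
Apply the operator on the left to $\beta(\sigma)$ from \eqref{gamma2} and integrate in $\sigma$. This gives
\[
\rho_1(t)\le\gamma\bigg[\Big(\int_t^{t+1}\rho_0^2\Big)^{1/2}+\int_t^{t+1}\big(\|\dot L\|+\|L\|_\infty|\bar u|\big)\bigg].
\]
Now integrate over $(0,T-1]$ using the Cauchy--Schwarz inequality, and bound $\rho_1$ by $\|L\|_\infty$ on the last unit interval.
\end{proof}

\subsection{On global guarantees for motion planning}

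\begin{theorem}\label{thm:main}
Let \eqref{sys} satisfy Assumption A, let $\lambda,R\ge1$, and let $D$ be given by \eqref{metric}. Let $T>0$ in case (A1), and $T\ge\lambda$ in case (A2).
\begin{enumerate}
\item For all $x_i,x_f$, every stable steady state in $\Omega_R$ satisfies
\begin{align}
\dist(\tilde x(T),x_f)&\le200\,n\,r^2\gamma^rR^2\,\lambda^{-\delta},\qquad\delta=\frac1{2^r-2},\label{main1}\\
\sup_t|u(t)|^2&\le20\,R^2\lambda\Big(\frac{|F_d|}T+\frac1{T^2}\Big).\label{main2}
\end{align}
\item For every $x_i$ and almost every $x_f$, there is an open dense set of initial curves in $\Omega_R$ from which the AGHF converges in $C^1$ to a curve satisfying \eqref{main1} and \eqref{main2}.
\end{enumerate}
\end{theorem}

The exceptional sets in part 2 may depend on $\lambda$ and $T$. To meet a given tolerance and a given input bound, one fixes $R>\operatorname{diam}M$, chooses $\lambda$ from \eqref{main1}, and then chooses $T$ from \eqref{main2}.

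\begin{proof}
Since $\Omega_R$ is open and forward invariant, part 2 follows from part 1 and Lemma~\ref{lem:flow}. For later use, we prove \eqref{main1} and \eqref{main2} for every $x\in\Omega_R$ of class $H^2$ that satisfies the weaker conditions
\begin{align}
&\int_0^T|\dot\mu|\,dt\le1/T,\label{first}\\
&Q_x(\xi)\ge-\|\xi\|_x^2\quad\text{for all }\xi\in H_0^1.\label{second}
\end{align}

\emph{Bounds from the action.} The eigenvalues of $D$ lie in $[1,\lambda]$. Hence $\int|\bar u|^2\le\lambda R^2/T$ and $\int|\mu|^2\le\lambda^2R^2/T$. Together with \eqref{first}, these give
\begin{equation}\label{apriori}
\int_0^T|\bar u|\le R\sqrt\lambda,\qquad\sup_t|\mu|\le P:=\frac{2R\lambda}T .
\end{equation}

\emph{Use of stability.} Put $\mu_0:=\mu(0)$. By \eqref{first} and Poincar\'e's inequality,
\[
\Big|\int_0^T\ip{\mu-\mu_0}{[\xi,\dot\xi]}\Big|\le\frac1T\|\xi\|_{L^2}\|\dot\xi\|_{L^2}\le\frac1\pi\|\xi\|_x^2 .
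\]
By \eqref{second}, it follows that $3\|\xi\|_x^2+\int\ip{\mu_0}{[\xi,\dot\xi]}>0$ for $\xi\ne0$. So Lemma~\ref{lem:riccati} applies with $\ip{JX}Y=\frac16\ip{\mu_0}{[X,Y]}$. Define
\[
\nu_j(t):=\big\|N(t)\Ad_{x(t)}^{-1}\big|_{V_j}\big\|,\qquad m_j(t):=|\Pi_j\Ad_{x(t)}\mu_0| .
\]
For $X,Y\in V_j$ of norm at most one, \eqref{N2} yields
\[
\ip{\Ad_x\mu_0}{[X,Y]}=6\ip{J\Ad_x^{-1}X}{\Ad_x^{-1}Y}\le12P\nu_j .
\]
By \eqref{gamma1}, therefore,
\begin{equation}\label{recursion}
m_{j+1}\le\gamma\,(m_j+12P\nu_j),\qquad1\le j<r.
\end{equation}
We have $D^{-1}\ge\Pi_0$, and $D^{-1}\ge\Pi_j/w_j$ for $j\ge2$. So \eqref{N1} gives
\begin{equation}\label{nu}
\int_0^T\nu_0^2\le\frac{\pi n}P,\qquad\int_0^T\nu_j^2\le\frac{\pi nw_j}P\quad(j\ge2).
\end{equation}
Also $\Pi_0\Ad_x\mu=u$, so $m_0\le|u|+1/T$ and $(T\int m_0^2)^{1/2}\le2R\sqrt\lambda$.

\emph{The first level.} We claim that
\begin{equation}\label{levels}
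\int_0^Tm_1\le6\gamma R^2\sqrt\lambda,\qquad P\int_0^T\nu_j\le24\,\gamma nR^2\sqrt{\lambda w_j}\quad(1\le j<r).
\end{equation}
For $j\ge2$, \eqref{nu} and the Cauchy--Schwarz inequality give $P\int\nu_j\le(2\pi nR\lambda w_j)^{1/2}$, which suffices. In case (A1) we have $\nu_1=\nu_0$ and $m_1=m_0$, and the rest of \eqref{levels} follows in the same way.

In case (A2), the assumption $T\ge\lambda$ gives $P\le2R$. Apply Lemma~\ref{lem:drift} with $L=N$, and then with the constant map $L=\ip{\mu_0}{\cdot}$. Using \eqref{N1} and \eqref{apriori}, we obtain
\begin{align*}
P\int_0^T\nu_1&\le\gamma\Big[\sqrt{2\pi nR\lambda}+4\pi nR+4R(1+R\sqrt\lambda)\Big],\\
\int_0^Tm_1&\le\gamma\Big[2R\sqrt\lambda+2R(1+R\sqrt\lambda)\Big].
\end{align*}
This proves \eqref{levels}.

\emph{The endpoint error.} Integrate \eqref{recursion} and use \eqref{levels}. By induction,
\[
\int_0^Tm_{j+1}\le300\,j\,\gamma^{j+1}nR^2\sqrt{\lambda w_j},\qquad1\le j<r .
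\]
Since $\bar u=D^{-1}\Ad_x\mu$ and $|\mu-\mu_0|\le1/T$, we have $|u_c|\le\sum_{j=1}^{r-1}(m_{j+1}+1/T)/w_{j+1}$. By \eqref{weights},
\[
\int_0^T|u_c|\le\sum_{j=1}^{r-1}301\,j\,\gamma^rnR^2\lambda^{-\delta}\le200\,n\,r^2\gamma^rR^2\lambda^{-\delta}.
\]
With \eqref{error}, this proves \eqref{main1}.

\emph{The input bound.} Put $h:=D\bar u=\Ad_x\mu$ and $H:=\ip h{F_d}+\frac12\ip{D^{-1}h}h$. Since $\dot h=[F_d+\bar u,h]+\Ad_x\dot\mu$, we have $\dot H=\ip{\Ad_x\dot\mu}{F_d+\bar u}$. Let $B^2$ be the maximum of $\ip{D\bar u}{\bar u}$, so that $|u|\le|\bar u|\le B$. The minimum of $\ip{D\bar u}{\bar u}$ is at most $\lambda R^2/T^2$. Comparing $H$ at the maximum and at the minimum gives
\[
\frac{B^2}2\le\frac{\lambda R^2}{2T^2}+2P|F_d|+\frac{|F_d|+B}T .
\]
Since $B/T\le B^2/4+1/T^2$, this implies \eqref{main2}.
\end{proof}

\section{Beyond generic initial curves}

Theorem~\ref{thm:main} does not bound $s_{\max}$, because the flow may linger near an unstable steady state. As in finite-dimensional optimization \cite{MS}, this can be prevented by steps along directions of negative curvature. Replace Step 3 by the following loop.
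\begin{description}
\item[Step 3a:] Run \eqref{aghf} until the first time, possibly zero, at which \eqref{first} holds.
\item[Step 3b:] If \eqref{second} holds, stop. Otherwise choose a smooth $\xi\in H_0^1$ with $\|\xi\|_x=1$ and $Q_x(\xi)<-1$, and with its sign chosen so that $\int\ip\mu{\dot\xi}\le0$. Replace $x$ by $xe^{\theta\xi}$, where $\theta:=1/(4R\lambda\sqrt T)$, and return to Step 3a.
\end{description}
The test in Step 3b is a linear Sturm--Liouville problem along the current curve.

\begin{theorem}\label{thm:time}
Under the hypotheses of Theorem~\ref{thm:main}, take any $x_i,x_f\in M$ and any initial curve of class $H^2$ in $\Omega_R$. The loop stops after a total flow time of at most $\frac12R^2\lambda^2T^2$ and at most $32R^4\lambda^3$ replacements. The final curve satisfies \eqref{main1} and \eqref{main2}.
\end{theorem}

\begin{proof}
All curves produced are of class $H^2$. The function $\mu$ depends continuously on $s$ in the uniform norm, and total variation is lower semicontinuous, so the times at which \eqref{first} holds form a closed set. While \eqref{first} fails, \eqref{dissip} gives
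\[
-\frac{d\cA}{ds}\ge\frac1{\lambda T}\Big(\int_0^T|\dot\mu|\Big)^2\ge\frac1{\lambda T^3}.
\]

Consider a replacement made at a curve in $\Omega_R$. Since \eqref{first} holds, so does \eqref{apriori}. Also $\|\dot\xi\|_{L^2}\le1$ and $\sup|\xi|\le\sqrt T$. Because $e^{\sigma\ad_\xi}$ is orthogonal,
\[
|b_\theta-\theta\dot\xi|\le\frac{\theta^2}2|\xi||\dot\xi|,\qquad
\Big|b_\theta-\theta\dot\xi-\frac{\theta^2}2[\xi,\dot\xi]\Big|\le\frac{\theta^3}6|\xi|^2|\dot\xi| .
\]
By the first inequality, $\int\ip{Gb_\theta}{b_\theta}\le\theta^2(1+\frac12\theta\sqrt{\lambda T})^2\le(9/8)^2\theta^2$. By the second, the cubic remainder in $\int\ip\mu{b_\theta}$ is at most $P\theta^3T^{3/2}/6=\theta^2/12$. So \eqref{expand} gives
\[
\cA(xe^{\theta\xi})-\cA(x)\le\theta^2\Big(\frac12Q_x(\xi)+\frac{17}{128}+\frac1{12}\Big)\le-\frac{\theta^2}4=-\frac1{64R^2\lambda^2T}.
\]

Thus the curve stays in $\Omega_R$. The action is nonnegative and initially less than $\lambda R^2/(2T)$, which gives both bounds. The final curve satisfies \eqref{first} and \eqref{second}, so the proof of Theorem~\ref{thm:main} applies to it.
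\end{proof}

For a tolerance $0<\varepsilon\le1$ one may take $T=\lambda=(200\,nr^2\gamma^rR^2/\varepsilon)^{2^r-2}$. For fixed $r$, the horizon, the flow time and the number of replacements are then polynomial in $n$, $\gamma$, $R$ and $1/\varepsilon$. These bounds concern the exact flow; we do not analyze its discretization.

\section{Applications and examples}

\subsection{Unicycle of constant speed on the sphere}

The first example of \cite{LFB} is a planar unicycle that moves at unit speed and can only be steered. On the unit sphere, the inverse of its moving frame satisfies \eqref{sys} on $SO(3)$. Identifying $\fg$ with $(\R^3,\times)$, we may take $F_d=-e_3$ and $V_0=\R e_1$. In case (A2) we find $V_1=\operatorname{span}\{e_1,e_2\}$ and $V_2=\fg$. Thus $r=2$, and $D=\diag(1,\lambda,\lambda)$ is the original metric. For $T\ge\lambda$, Theorem~\ref{thm:main} gives the error $O(\lambda^{-1/2})$ of \cite{LFB} for almost every target and a generic curve in $\Omega_R$. The steering rate is $O(\sqrt{\lambda/T})$.

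\subsection{Quantum systems with one control field}

Let $M=SU(d)$, let $F_d=i\diag(E_1,\dots,E_d)$, and let $V_0=\R X$. Case (A1) never applies, while case (A2) applies whenever the system is controllable.

Suppose that the numbers $|E_k-E_l|$, $k<l$, are nonzero and distinct, and that all off-diagonal entries of $X$ are nonzero. By a Vandermonde argument, $V_1$ contains all off-diagonal elements of $\fg$. Hence $r=2$ and the original metric suffices.

Suppose instead that $d\ge3$, that the nonzero entries of $X$ are exactly those with $|k-l|=1$, and that the gaps $|E_{k+1}-E_k|$ are nonzero and distinct. Then $V_j$ contains all elements of $\fg$ supported in $0<|k-l|\le2^{j-1}$, and $V_2$ contains the diagonal ones. We may therefore take $r=1+\lceil\log_2(d-1)\rceil$, which gives $\delta>1/(4d)$.

\subsection{A system on which a single penalty fails}

Let $M=SU(3)$, let $e_{kl}$ be the matrix units, and consider the three-level truncated oscillator
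\[
a:=e_{12}+\sqrt2\,e_{23},\qquad F_d:=i\diag(1,0,-1),\qquad V_0:=\R(a-a^*).
\]
We have $[F_d,a]=ia$ and $[a,a^*]=\diag(1,1,-2)$. In case (A2), therefore,
\[
V_1=\operatorname{span}\{a-a^*,\,i(a+a^*)\},\qquad V_2=V_1+\R\,i\diag(1,1,-2).
\]
The space $V_3$ contains all elements of $\fg$ supported in $|k-l|=1$, and $V_4=\fg$. So the system is controllable, and Theorems~\ref{thm:main} and~\ref{thm:time} apply with the weights $1,\lambda^{4/7},\lambda^{6/7},\lambda$. Let $Z$ be the unit vector in the direction of $i\diag(1,-1,0)$. It commutes with $F_d$ and is orthogonal to $V_2$.

\begin{proposition}\label{prop:trap}
There is $c\in(0,1)$ such that the following holds for all $\lambda\ge1$ and $T>0$. Let $D=\Pi_0+\lambda(I-\Pi_0)$, $x_i=I$ and $x_f=e^{TF_d}e^{cZ}$. Then $x^*(t):=e^{tF_d}e^{ctZ/T}$ is a steady state with action $\lambda c^2/(2T)$ and with $Q_{x^*}$ positive definite. Its integrated path misses $x_f$ by $c$.
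\end{proposition}

\begin{proof}
Choose $c$ so small that balls of radius $2c$ are normal neighborhoods on which the squared distance to the center is convex. Along $x^*$ we have $\bar u=cZ/T$, $u=0$ and $\mu=\lambda cZ/T$. This proves every statement except the one on $Q_{x^*}$.

Let $x\in\X$ have an extracted control $u$ that is small in $L^2$. The curve $y=e^{-tF_d}\tilde x$ solves $\dot y=(\Ad_{\exp(-tF_d)}u)y$, and the coefficient lies in $V_1$. The first two terms of the Magnus expansion therefore lie in $V_2$. Hence $y(T)=e^Y$ with $Y$ small and $\ip YZ=O(\|u\|_{L^2}^3)$. Convexity along $\sigma\mapsto e^{\sigma Y}$ gives $\dist(e^Y,e^{cZ})^2\ge c^2-2c\ip YZ$. By \eqref{error},
\[
\cA(x)\ge\frac12\|u\|_{L^2}^2+\frac\lambda{2T}\dist(e^Y,e^{cZ})^2\ge\cA(x^*)+\frac12\|u\|_{L^2}^2-C\|u\|_{L^2}^3,
\]
where $C$ depends on $\lambda$ and $T$. Taking $x=x^*e^{\theta\xi}$ and letting $\theta\to0$ gives
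\[
Q_{x^*}(\xi)\ge\|\Pi_0\Ad_{x^*}\dot\xi\|_{L^2}^2,
\]
first for smooth $\xi$ and then for all $\xi\in H_0^1$. If the right side vanishes and $\xi\neq0$, then by Poincar\'e's inequality
\[
Q_{x^*}(\xi)=\lambda\int_0^T\Big(|\dot\xi|^2+\frac cT\ip Z{[\xi,\dot\xi]}\Big)dt\ge\lambda\Big(1-\frac c\pi\Big)\|\dot\xi\|_{L^2}^2>0 .\qedhere
\]
\end{proof}

The curve $x^*$ is the most natural initial curve, namely \eqref{sketch} applied to a shortest path. By Lemma~\ref{lem:flow} it attracts all its small perturbations. Being nondegenerate, it persists, with error greater than $c/2$, for an open set of targets that depends on $\lambda$ and $T$. Both parts of Theorem~\ref{thm:main} are therefore false for the single penalty.

Liu, Fan and Belabbas ask, for their constrained unicycle, whether the limit of the solutions as $\lambda\to\infty$ is optimal. Since $x^*$ does not depend on $\lambda$, for general controllable systems this limit need not even be admissible. For the graded metric, we do not know how far from optimal the controls can be, or whether in case (A2) the horizon can be kept fixed as the tolerance tends to zero.

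\end{document}
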